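# A BOUNDED DIFFERENCE INEQUALITY FOR RANDOM NETWORKS WITH ARBITRARY PRESCRIBED DEGREES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Modularity compares an observed network with the uniform distribution on simple networks that have the same degrees. Sharp concentration results for this null model have required the degrees to be small or nearly equal. In this paper, we remove all conditions on the degrees. For every feasible degree sequence with $m$ edges, any statistic that is 1-Lipschitz in the edge edit distance is sub-Gaussian at scale $\sqrt m$, with an absolute constant. This order is optimal in the worst case. The result covers undirected, bipartite and directed networks, and heterogeneous networks built from them. It also covers blockmodels conditioned on their degrees, with a constant depending on the largest odds ratio. It follows that the maximum modularity concentrates for every degree sequence, with no limit on the number of communities. With arbitrary structural zeros or unbounded odds ratios, the inequality holds up to an extra deviation of the order of the number of nodes, and this extra term cannot be avoided.

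## 1. Introduction

Random networks with prescribed degrees are a standard reference in network analysis. A feature of an observed network is considered meaningful when it cannot be explained by the degrees alone. This principle underlies the modularity of Newman and Girvan (2004) and the test for community structure of Zhang and Chen (2017).

Zhang and Chen (2018) carried the principle over to heterogeneous networks, which have several types of nodes. Their null model is uniform on the simple networks in which every node has the observed number of neighbors of each type. They approximated the mean of this model when all degrees are at most $(\log n)^{1/3}$, where $n$ is the number of nodes.

To judge an observed modularity, one also needs to know how far it can fluctuate under the null model. The answer should allow very uneven degrees. In the bibliographic network of Zhang and Chen (2018), for example, more than 14,000 papers are attached to only 20 conferences.

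For random multigraphs the answer is classical. In the pairing model with $m$ edges, a Lipschitz statistic deviates from its mean by $t$ with probability at most $2\exp(-ct^2/m)$; see Wormald (1999). Conditioning on simplicity divides this bound by the probability that the multigraph is simple. That probability stays away from zero only when $\sum_v d_v^2=O(m)$ (Janson, 2009).

Three lines of work go beyond this range.

- For regular or nearly regular degrees, Cook (2017), Cook et al. (2018) and Tikhomirov and Youssef (2019) proved tail bounds for linear statistics. Tikhomirov and Youssef (2023) proved functional inequalities for sparse regular bipartite graphs.
- A comparison with independent edges handles irregular degrees (Barvinok, 2010; Chatterjee et al., 2011; Mehrdad, 2026). These comparisons lose a factor at least exponential in $n$, so they control only deviations of order $\sqrt{mn}$ or more.
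- Fu et al. (2026) and OpenAI (2026) proved that the switch chain mixes rapidly for all bipartite and all graphical degree sequences, respectively. The spectral gap of the two-row chain in Fu et al. (2026) gives a variance bound of order $mn$ for Lipschitz statistics.

To our knowledge, even a variance bound of order $m$ was not known for general degrees.

This paper makes three contributions. First, we show that the bound for the pairing model holds for simple networks with every degree sequence, with only the constant changed. Second, we prove a version with an additive error for arbitrary structural zeros and edge weights. Third, we apply the first result to the maximum modularity and obtain a test whose level is controlled for all degree sequences.

Section 2 describes the models and states the two inequalities. Section 3 treats modularity, and Section 4 discusses limitations. All proofs are in the supplementary material that follows the references.

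## 2. Concentration in Heterogeneous Networks

### 2.1. Null Model and Conditional Blockmodel

A *block* consists of a finite node set $V$ and a set $\mathcal K$ of admissible pairs of distinct nodes. A network on the block is a subset $G\subseteq\mathcal K$. We call the block *complete* if it is of one of the following kinds:

- (a) $\mathcal K$ contains all pairs.
- (b) $V$ has two sides, and $\mathcal K$ contains all pairs with one node on each side.
- (c) $\mathcal K$ is as in (b), with the pairs of a matching removed.

Kind (a) describes edges within a node type, and kind (b) describes edges between two types. Kind (c) describes directed edges without loops. Each node is split into a sender and a receiver, and the removed matching joins the two copies of each node.

Let $\Sigma_{\mathbf d}$ be the set of networks on the block with degree vector $\mathbf d$. Each of them has $m(\mathbf d)=\frac12\sum_v d_v$ edges. Given weights $\theta_e>0$, define

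$$
p(G)\propto\prod_{e\in G}\theta_e,\qquad G\in\Sigma_{\mathbf d}. \tag{2.1}
$$

A heterogeneous network is a finite list $\mathcal G=(G_b)$ of networks, one for each block $b$. Its degree sequence is $\mathcal D=(\mathbf d_b)$, and we write $m_b=m(\mathbf d_b)$. We call $\mathcal D$ *feasible* if $\Sigma_{\mathcal D}=\prod_b\Sigma_{\mathbf d_b}$ is nonempty. The blocks are drawn independently from (2.1).

Constant weights give the null model of Zhang and Chen (2018). Other weights arise from blockmodels. Suppose that edges are independent, and that within a block the odds of the edge $uv$ are $a_ua_v\theta_{uv}$. Here $a_u>0$ is an arbitrary degree parameter and $\theta_{uv}$ depends on the communities of $u$ and $v$. Conditioning on $\mathcal D$ removes the degree parameters and gives (2.1).

### 2.2. Bounded Difference Inequality

We consider statistics $f$ that satisfy

$$
|f(\mathcal G)-f(\mathcal G')|\le\sum_b c_b\,|G_b\triangle G_b'|\qquad\text{for all }\mathcal G,\mathcal G'\in\Sigma_{\mathcal D}, \tag{2.2}
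$$

where $\triangle$ denotes symmetric difference. For a single block with $c_b=1$, we call $f$ 1-Lipschitz. Examples include the number of edges in a given set of pairs, the maximum cut, the independence number and the number of components.

**Theorem 1.** *For every $R\ge1$ there is a constant $C_R$ with the following property. Suppose that all blocks are complete, and that $\theta_e/\theta_{e'}\le R$ whenever $e,e'$ belong to the same block. Then for every feasible $\mathcal D$, every $f$ satisfying (2.2) and every real $\lambda$,*

$$
E\,e^{\lambda(f-Ef)}\le\exp\Big(C_R\lambda^2\sum_bc_b^2m_b\Big).
$$

*Consequently, for all $t>0$,*

$$
P(|f-Ef|\ge t)\le2\exp\Big(-\frac{t^2}{4C_R\sum_bc_b^2m_b}\Big).
$$

For the null model $R=1$, so the constant is absolute. The theorem allows hubs, dense cores and degree sequences at the boundary of feasibility. We take $C_R$ to be nondecreasing in $R$.

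The order $m$ cannot be reduced. Take a block of kind (b) with $m$ nodes on each side, $m$ even, and all degrees equal to one. The number of edges between two fixed halves of the sides is hypergeometric, with variance $m^2/\{16(m-1)\}$.

The next result drops both completeness and the bound on the weights. For a node set $W$, let $G_W$ be the set of edges of $G$ with at least one end in $W$.

**Theorem 2.** *Consider (2.1) on an arbitrary block, with arbitrary positive weights and $\Sigma_{\mathbf d}\neq\emptyset$. Suppose that $|f(G)-f(G')|\le|G_W\triangle G'_W|$ on $\Sigma_{\mathbf d}$. Then for every real $\lambda$,*

$$
E\,e^{\lambda(f-Ef)}\le\exp\Big\{1100\Big(2\lambda^2\sum_{v\in W}d_v+|\lambda||W|\Big)\Big\}.
$$

With $W=V$, this gives sub-Gaussian tails at scale $\sqrt m$ beyond a deviation of order $n$. That deviation is necessary. If $\mathcal K$ is an even cycle and all degrees are one, then $\Sigma_{\mathbf d}$ consists of two networks at distance $n$.

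The proofs compare two independent draws. Given their union and intersection, the edges on which they differ carry a uniform balanced signing. A counting argument bounds the exponential moments of such a signing, with a loss for each constrained node. The main step is a doubling argument that makes this loss proportional to $|\lambda|$ in the exponent. For Theorem 1, we apply it to only $O(\sqrt m)$ nodes, chosen so that the rest of the network is sparse enough for a direct coupling.

Several ingredients come from earlier work. Decompositions into alternating trails are standard in the study of switch chains (Kannan et al., 1999). Our count adapts the use of pairings by Schrijver (1983) for Eulerian orientations. The edge probabilities are estimated by the switching method (McKay, 1985), and the coupling is recursive in the spirit of Goldberg et al. (2005). The doubling step is a form of the tensor power trick.

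## 3. Significance of Modularity

Consider an undirected network with $n$ nodes of $L$ types, and omit the blocks that have no edges. Let $\omega_b=1$ for a block within a type and $\omega_b=2$ for a block between types. Up to an additive constant, the modularity of Zhang and Chen (2018) for a community assignment $\mathcal B$ is

$$
Q(\mathcal B,\mathcal G)=\frac1{L^2}\sum_b\frac{\omega_b}{m_b}\sum_{uv\in\mathcal K_b}(A_{uv}-P_{uv})\,I(u\text{ and }v\text{ share a community}).
$$

Here $A$ is the adjacency matrix. The number $P_{uv}$ may be the exact null expectation of $A_{uv}$ or any approximation that depends only on $\mathcal D$.

Let $Q^*(\mathcal G)$ be the maximum of $Q(\mathcal B,\mathcal G)$ over a fixed nonempty family of assignments. The family may contain one assignment, those with $K$ communities, or all assignments. Put

$$
s^2=\frac1{L^4}\sum_b\frac{\omega_b^2}{m_b}.
$$

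**Corollary 1.** *Under the conditions of Theorem 1,*

$$
P(|Q^*-EQ^*|\ge t)\le2e^{-t^2/(4C_Rs^2)}.
$$

*Moreover, with the maximum taken over all assignments,*

$$
E\max_{\mathcal B}|Q(\mathcal B,\mathcal G)-EQ(\mathcal B,\mathcal G)|\le4s\sqrt{C_R(n+1)}.
$$

For a homogeneous network, $Q^*$ therefore fluctuates by $O(m^{-1/2})$ under the null model, whatever the degrees. McDiarmid and Skerman (2020) proved concentration of this kind for Erdős–Rényi graphs.

If $P$ is the exact null expectation, the second bound shows that the null value of $Q^*$ tends to zero whenever $\min_bm_b/n\to\infty$. For comparison, Mehrdad (2026) proved closeness in cut norm to the maximum entropy model when $m/\{n\log n\log(2+m/n)\}\to\infty$.

**Corollary 2.** *Given the observed degrees, draw one network $\mathcal G^\circ$ from the null model, independently of $\mathcal G$. For $0<\alpha<1$, reject the null model when*

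$$
Q^*(\mathcal G)-Q^*(\mathcal G^\circ)>t_\alpha=s\sqrt{8C_1\log(1/\alpha)}.
$$

*This test has level at most $\alpha$ for every feasible $\mathcal D$. Suppose that an alternative satisfies the conditions of Theorem 1 and raises $EQ^*$ by $h>t_\alpha$. Then the power is at least $1-\exp\{-(h-t_\alpha)^2/(8C_Rs^2)\}$.*

A Monte Carlo rank test needs about $1/\alpha$ null draws to reach level $\alpha$. In Corollary 2 one draw suffices for every $\alpha$.

## 4. Discussion

We have shown that simple networks with prescribed degrees obey the same bounded difference inequality as the pairing model, up to a constant, with no condition on the degrees. Blocks of kind (c) extend the result to directed networks, a setting that Zhang and Chen (2018) left for future work.

Some limitations remain. Our constants are large, so Corollary 2 identifies the order of the critical value and does not supply one for practical use. The corollaries concern the true maximum of modularity, since the value returned by a heuristic such as the Louvain method need not satisfy (2.2). Finally, Theorem 1 uses one Lipschitz constant per block. We do not know whether a Bernstein inequality with edge-specific weights and variances, or a central limit theorem, holds for all degree sequences.

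# Supplementary Material

We use two standard facts.

- The Azuma–Hoeffding inequality (McDiarmid, 1989): if the increments of a martingale lie, conditionally on the past, in intervals of lengths $\ell_i$, then their sum $S$ satisfies $Ee^{\lambda S}\le\exp(\lambda^2\sum_i\ell_i^2/8)$.
- An $\ell$-Lipschitz function $f$ on a subset of a finite metric space has the $\ell$-Lipschitz extension $x\mapsto\min_y\{f(y)+\ell\,\mathrm{dist}(x,y)\}$.

By the second fact, we may regard a 1-Lipschitz statistic as defined on all edge sets.

## S1. Proof of Theorem 1

### S1.1. Balanced Signings

Let $H$ be a simple graph, identified with its edge set. A signing $\sigma\in\{-1,1\}^H$ is *balanced* if the signs at every node sum to zero. Write $\mathrm{Bal}(H)$ for the set of balanced signings.

Let $G,G'$ be independent draws from (2.1) on any block. Put $H=G\triangle G'$, and set $\sigma_e=1$ on $G\setminus G'$ and $\sigma_e=-1$ on $G'\setminus G$. Given $G\cap G'$ and $H$, the possible pairs $(G,G')$ correspond bijectively to the balanced signings of $H$. All these pairs have the same weight. Hence

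$$
\text{given } G\cap G' \text{ and } H,\quad \sigma \text{ is uniform on } \mathrm{Bal}(H). \tag{S1.1}
$$

Fix a node set $W$. Call a function $\varphi$ on $\{-1,1\}^{H_W}$ *$c$-odd* if $\varphi(-x)=-\varphi(x)$ and changing one coordinate changes $\varphi$ by at most $2c$. We write $\varphi(\sigma)$ for its value at the restriction of $\sigma$ to $H_W$. In the next two lemmas, $H$ is any simple graph with $\mathrm{Bal}(H)\ne\emptyset$, and $\sigma$ is uniform on $\mathrm{Bal}(H)$.

**Lemma S1.** *If $\varphi$ is $c$-odd, then*

$$
Ee^{\varphi(\sigma)}\le e^{c^2|H_W|}\prod_{v\in W}\max\{1,\deg_H(v)\}.
$$

*Proof.* Discard isolated nodes and write $\deg_H(v)=2k_v$. At each $v\notin W$, pair the positive edges with the negative edges uniformly at random. Let $\pi$ be the resulting family of unordered pairs. There are $k_v!$ choices at $v$, whatever $\sigma$ is. So, given $\pi$, the signing is uniform among the balanced signings in which paired edges have opposite signs.

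The pairs split $H$ into closed trails that avoid $W$ and $r=\sum_{v\in W}k_v$ open trails. An open trail has both ends in $W$, possibly at the same node, and has no interior node in $W$. It therefore contains one or two edges of $H_W$.

Let $P_0$ give each open trail one of its two alternating signings, independently and with equal probabilities. Let $\mathcal E$ be the event that every node of $W$ is balanced. Given $\pi$, the signs on the open trails have law $P_0(\cdot\mid\mathcal E)$.

Under $P_0$, the odd function $\varphi$ has mean zero. Reversing the signs on a trail with $j\le2$ edges of $H_W$ changes $\varphi$ by at most $2cj$. Since $(2cj)^2/8\le c^2j$, the Azuma–Hoeffding inequality gives $E_0e^\varphi\le e^{c^2|H_W|}$. It remains to prove

$$
P_0(\mathcal E)\ge\prod_{v\in W}(2k_v)^{-1}. \tag{S1.2}
$$

View the open trails as the edges of a multigraph $\Gamma$ on $W$. A *transition system* pairs the $2k_v$ trail ends at each $v\in W$. Call it *good* if it joins each component of $\Gamma$ into a single closed trail. A good system exists by Euler's theorem.

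In a good system, a node $v$ cuts its closed trail into $k_v$ arcs. These arcs can be rejoined into one closed trail by $2^{k_v-1}(k_v-1)!$ different pairings at $v$, with all other pairings unchanged. Choosing the pairings node by node therefore gives at least $\prod_{v\in W}2^{k_v-1}(k_v-1)!$ good systems.

Each component of $\Gamma$ contains an even number of edges of $H$. Indeed, a balanced signing compatible with $\pi$ remains balanced when restricted to these edges, so its signs on them sum to zero. Thus every good system admits a signing that alternates along its closed trails, and this signing lies in $\mathcal E$.

Conversely, a signing in $\mathcal E$ alternates for exactly $\prod_{v\in W}k_v!$ transition systems. Therefore

$$
|\mathcal E|\ge\prod_{v\in W}\frac{2^{k_v-1}(k_v-1)!}{k_v!}=2^r\prod_{v\in W}\frac1{2k_v},
$$

which is (S1.2). ∎

**Lemma S2.** *If $\varphi$ is $c$-odd with $c>0$, then*

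$$
\log Ee^{\varphi(\sigma)}\le1100\,(c^2|H_W|+c|W|).
$$

*Proof.* Say that $(a,b)$ is *valid at $c$* if

$$
\log Ee^{\varphi(\sigma)}\le ac^2|H_W|+bc|W|
$$

for all $H$, all $W$ and all $c$-odd $\varphi$. We have $\log x\le c^2x+2\log(1/c)$ and $\sum_{v\in W}\deg_H(v)\le2|H_W|$. Lemma S1 therefore shows that

$$
\big(3,\ 2c^{-1}\log(1/c)\big)\text{ is valid at every }c<1. \tag{S1.3}
$$

We claim that

$$
(a,b)\text{ valid at }2c,\quad ac\le1\quad\Longrightarrow\quad\big(a(1+2ac),\,b(1+ac)\big)\text{ valid at }c. \tag{S1.4}
$$

Let $\varphi$ be $c$-odd and let $\sigma'$ be an independent copy of $\sigma$. Since $\varphi$ is odd and $-\sigma'$ has the law of $\sigma'$,

$$
\big(Ee^{\varphi(\sigma)}\big)^2=Ee^{\varphi(\sigma)-\varphi(\sigma')}.
$$

Put $H'=\{e:\sigma_e\ne\sigma'_e\}$. Condition on $H'$ and on the common signs $\zeta$ outside $H'$. The signing $\zeta$ is balanced, because it is the nonzero part of $(\sigma+\sigma')/2$. The restriction $\tau$ of $\sigma$ to $H'$ is then uniform on $\mathrm{Bal}(H')$. Moreover,

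$$
\varphi(\sigma)-\varphi(\sigma')=\varphi(\zeta,\tau)-\varphi(\zeta,-\tau)
$$

is a $2c$-odd function of the signs on $H'_W$. Validity at $2c$ gives

$$
\big(Ee^{\varphi(\sigma)}\big)^2\le e^{2bc|W|}\,E\,e^{4ac^2|H'_W|}.
$$

Next, write

$$
4ac^2|H'_W|=2ac^2|H_W|+ac\,\psi(\sigma),\qquad \psi(\sigma)=-2c\sum_{e\in H_W}\sigma_e\sigma'_e.
$$

Given $\sigma'$, the function $\psi$ is $2c$-odd. By Jensen's inequality and validity at $2c$,

$$
E(e^{ac\psi}\mid\sigma')\le\{E(e^{\psi}\mid\sigma')\}^{ac}\le\exp\{ac(4ac^2|H_W|+2bc|W|)\}.
$$

Combining the last three displays and taking square roots proves (S1.4).

If $c<1/100$, write $c=2^{-j}c_*$ with $1/100\le c_*<1/50$. Start from (S1.3) at $c_*$ and apply (S1.4) at $c_*/2,\ldots,c_*/2^j$. These numbers sum to less than $1/50$. By induction, $a$ stays below $3e^{12/50}<6$, and $b$ stays below $200\log(100)\,e^{6/50}<1100$.

If $c\ge1/100$, then $|\varphi(x)|=\frac12|\varphi(x)-\varphi(-x)|\le c|H_W|\le100c^2|H_W|$. ∎

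### S1.2. Coupling Sparse Networks

Consider a block of kind (a) or (b) with weights in $[1,R]$, together with a set $X$ of forbidden pairs. A block of kind (c) is covered by including its matching in $X$.

Call a nonnegative integer vector $\mathbf d$ *admissible* if it has an even sum in case (a), or equal sums on the two sides in case (b). Let $\mu_{\mathbf d,X}$ be the law (2.1) on networks that avoid $X$. We write $\Delta(\mathbf d)$ and $\Delta(X)$ for maximum degrees, and $\mathbf 1_u$ for the unit vector at $u$. For a pair $e=uv$, we write $\mathbf d-e=\mathbf d-\mathbf 1_u-\mathbf 1_v$.

Let $\rho(\mu,\nu)$ be the supremum of $|E_\mu f-E_\nu f|$ over 1-Lipschitz $f$. This is a jointly convex metric. Set $\varepsilon_0=1/(20R^3)$.

**Lemma S3.** *There is a constant $J=J(R)$ with the following property. If $\mathbf d,\mathbf d'$ are admissible and*

$$
\max\{\Delta(\mathbf d),\Delta(\mathbf d'),\Delta(X)\}\le\varepsilon_0\min\{m(\mathbf d),m(\mathbf d')\}^{1/2},
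$$

*then both vectors are realized by networks avoiding $X$, and*

$$
\rho(\mu_{\mathbf d,X},\mu_{\mathbf d',X})\le J\|\mathbf d-\mathbf d'\|_1.
$$

*Proof.* We may assume that the vectors are nonzero. A *shift* moves one unit of degree between two nodes, which lie on the same side in case (b). A *deletion* removes two units, one from each side in case (b).

Suppose $m(\mathbf d)\ge m(\mathbf d')$. We can pass from $\mathbf d$ to $\mathbf d'$ by deletions followed by shifts. Each move reduces the $\ell_1$ distance to $\mathbf d'$ by two and stays coordinatewise between the two vectors. Every step satisfies the hypothesis, so it suffices to treat one move.

Let $m_0$ be the number of edges before this move, and put $D=\varepsilon_0\sqrt{m_0}\ge1$. For $0\le j\le\lfloor D\rfloor+1$, let $\mathcal S_j$ be the class of all $(\mathbf d,X)$ with $\mathbf d$ admissible and

$$
\Delta(\mathbf d)\le D,\qquad\Delta(X)\le D+j,\qquad m_0-j\le m(\mathbf d)\le m_0.
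$$

Put $N=2m(\mathbf d)$ in case (a) and $N=m(\mathbf d)$ in case (b). Then $N$ counts oriented edges, where in case (b) we use only the orientation that keeps the switchings below bipartite. In every class $\mathcal S_j$,

$$
\Delta(X)\le3D,\qquad N\ge m_0/2=200R^6D^2.
$$

*Step 1: existence and edge probabilities.* Say that $x$ is *blocked for* $u$ if $x=u$, or $ux$ is an edge, or $ux\in X$. Given an edge $uv$, at least $N-10D^2$ oriented edges $(x,y)$ have $x$ not blocked for $u$ and $y$ not blocked for $v$. For each of them, we can replace $uv,xy$ by $ux,vy$ without changing the degrees.

Take any multigraph with degrees $\mathbf d$, bipartite in case (b). Call loops, forbidden edges and surplus copies of edges *bad*. Applying the switching to a bad edge lowers the number of bad edges. In the one case where the new edges coincide, two loops become a double edge, and the number still falls. Hence a simple network avoiding $X$ exists.

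Let $p_{uv}$ be the probability of an admissible pair $uv\notin X$. The switching changes the weight of a network by a factor of at most $R^2$, and it can be reversed in at most $d_ud_v$ ways. Thus $p_{uv}(N-10D^2)\le R^2d_ud_v$.

For a lower bound, start from a network without $uv$. Choose edges $ux$ and $vy$. Then choose an oriented edge $(w,z)$ with $w,z\notin\{u,v,x,y\}$, such that $w$ is not blocked for $x$ and $z$ is not blocked for $y$. There are at least $d_ud_v(N-16D^2)$ choices. Replace $ux,vy,wz$ by $uv,xw,yz$. This changes the weight by a factor of at most $R^3$, and it can be reversed in at most $N^2$ ways. Thus $(1-p_{uv})d_ud_v(N-16D^2)\le R^3N^2p_{uv}$.

Together these bounds give

$$
\frac{d_ud_v}{2R^3N}\le p_{uv}\le\xi:=\frac1{100R^4}. \tag{S1.5}
$$

*Step 2: conditioning on an edge.* For $j\le\lfloor D\rfloor$, let $\alpha_j$ and $\beta_j$ be the largest $\rho$-distances caused by one shift and by one deletion, respectively, applied to a member of $\mathcal S_j$.

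Let $j<\lfloor D\rfloor$, $(\mathbf d,X)\in\mathcal S_j$ and $p_e>0$. We claim that

$$
\rho\big(\mu_{\mathbf d,X}(\cdot\mid e\in G),\ \mu_{\mathbf d-e,X}\big)\le\gamma_j:=2+\xi\beta_{j+1}. \tag{S1.6}
$$

Removing $e$ shows that the first law is within distance 1 of $\mu_{\mathbf d-e,X\cup\{e\}}$. The second law is a mixture of $\mu_{\mathbf d-e,X\cup\{e\}}$ and its own conditional law given $e\in G$. The latter has weight at most $\xi$. When present, it is within distance 1 of $\mu_{\mathbf d-2e,X\cup\{e\}}$, and hence within $1+\beta_{j+1}$ of $\mu_{\mathbf d-e,X\cup\{e\}}$. This proves (S1.6).

*Step 3: deletions.* Marking a uniformly chosen edge of $G$ gives

$$
\mu_{\mathbf d,X}=\sum_e\frac{p_e}{m(\mathbf d)}\,\mu_{\mathbf d,X}(\cdot\mid e\in G).
$$

Each vector $\mathbf d-e$ is at most two shifts away from any given deletion of $\mathbf d$. By (S1.6),

$$
\beta_j\le\gamma_j+2\alpha_{j+1}. \tag{S1.7}
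$$

*Step 4: shifts.* Write the two vectors as $\mathbf r+\mathbf 1_u$ and $\mathbf r+\mathbf 1_v$. Mark a uniformly chosen edge at $u$ under the first law, and a uniformly chosen edge at $v$ under the second. Let $q$ and $q'$ be the laws of the other endpoints. By (S1.6), the two laws are within $\gamma_j$ of

$$
\sum_wq_w\,\mu_{\mathbf r-\mathbf 1_w,X}\qquad\text{and}\qquad\sum_wq'_w\,\mu_{\mathbf r-\mathbf 1_w,X},
$$

respectively.

Consider the nodes $w\notin\{u,v\}$ for which $uw$ and $vw$ are admissible and not in $X$. By (S1.5), both $q_w$ and $q'_w$ are at least $r_w/(2R^3N)$. The sum of $r_w$ over these nodes is at least $N-9D^2\ge N/2$. So $q$ and $q'$ have common mass at least $\eta=1/(4R^3)$. Any two components of the mixtures differ by one shift in $\mathcal S_{j+1}$. Therefore

$$
\alpha_j\le2\gamma_j+(1-\eta)\alpha_{j+1}. \tag{S1.8}
$$

*Step 5: solving the recursion.* Put $x_j=\alpha_j+\eta\beta_j/4$. Since $3\xi\le(1-\eta/2)\eta/4$, inequalities (S1.7) and (S1.8) give

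$$
x_j\le6+3\xi\beta_{j+1}+(1-\eta/2)\alpha_{j+1}\le6+(1-\eta/2)x_{j+1}.
$$

All the networks involved have at most $m_0$ edges, so $x_{\lfloor D\rfloor}\le4m_0=4D^2/\varepsilon_0^2$. Hence

$$
x_0\le12/\eta+4\varepsilon_0^{-2}D^2(1-\eta/2)^{\lfloor D\rfloor}.
$$

The right side is bounded by a function of $R$ alone, and so are $\alpha_0$ and $\beta_0$. ∎

### S1.3. Concentration for Sparse Networks

Fix a complete block and rescale its weights to lie in $[1,R]$. Let $\kappa$ be the smallest nonnegative constant such that

$$
Ee^{\lambda(f-Ef)}\le e^{\kappa\lambda^2m(\mathbf d)} \tag{S1.9}
$$

for all feasible $\mathbf d$ on this block, all 1-Lipschitz $f$ and all $\lambda$. The constant is finite, because $f$ ranges over an interval of length at most $2m(\mathbf d)\le2|\mathcal K|$. We shall bound $\kappa$ in terms of $R$ alone. Set

$$
\delta=1/648,\qquad\varepsilon=\varepsilon_0\sqrt\delta/4,\qquad J_1=(1+2J)^2/2.
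$$

**Lemma S4.** *Suppose that $\mathbf d$ is feasible, $m(\mathbf d)\le M$ and $\Delta(\mathbf d)\le\varepsilon\sqrt M$. Then every 1-Lipschitz $f$ satisfies*

$$
Ee^{\lambda(f-Ef)}\le\exp\{(J_1+\delta\kappa)\lambda^2M\}.
$$

*Proof.* We may assume $\mathbf d\ne0$, so that $D=\varepsilon\sqrt M\ge1$. Reveal the network in rounds. If more than $\delta M$ edges are unrevealed, start a round. In it, take the first node that has unrevealed edges and reveal them one at a time, in uniformly random order.

At any moment, the unrevealed network has law $\mu_{\mathbf r,X}$, where $\mathbf r$ is the residual degree vector. The set $X$ consists of the edges revealed in the current round and, in case (c), the removed matching. Edges from earlier rounds need not be listed, because each meets a node of residual degree zero.

Suppose that the next revealed edge is $e$. The law of the unrevealed network then changes to its conditional law given that it contains $e$. We have

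$$
\Delta(X\cup\{e\})\le2D,\qquad m(\mathbf r-e)\ge\delta M-D\ge\delta M/2,\qquad 2D\le\varepsilon_0\sqrt{\delta M/2}.
$$

Lemma S3 therefore gives $\rho(\mu_{\mathbf r-e,X\cup\{e\}},\mu_{\mathbf r,X\cup\{e\}})\le2J$. So the conditional laws with and without $e$ are within distance $1+2J$. The Doob martingale of $f$ thus has at most $M$ increments, each of absolute value at most $1+2J$.

When the rounds stop, the unrevealed network has a law of the form (2.1) on the same block, with at most $\delta M$ edges. Apply (S1.9) to this network conditionally, and then apply the Azuma–Hoeffding inequality to the martingale. ∎

### S1.4. Completion of the Proof

Fix a feasible $\mathbf d$ with $m=m(\mathbf d)\ge1$ and a 1-Lipschitz $f$. Take $G,G',H,\sigma$ as in (S1.1), and put $Z=f(G)-f(G')$. Let $U=G+G'$ be the multigraph in which common edges are counted twice.

*Step 1: removing the hubs.* Start with $W=\emptyset$, and let $M$ denote the current number of edges of $U-W$. While $U-W$ has a node of degree greater than $\varepsilon\sqrt M$, add the first such node to $W$. Each addition lowers $\sqrt M$ by at least $\varepsilon/2$. At termination,

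$$
|W|\le2\sqrt{2m}/\varepsilon,\qquad M\le2m,\qquad\Delta(U-W)\le\varepsilon\sqrt M. \tag{S1.10}
$$

The set $W$ is a function of $U$. Since the degrees of $U$ are fixed, the procedure uses only the edges that meet the nodes already selected. So the event $\{W=W_0\}$ is determined by $G_{W_0}$ and $G'_{W_0}$.

Let $\mathcal F$ be the information in $(W,G_W,G'_W)$. It follows that, given $\mathcal F$, the networks $G\setminus G_W$ and $G'\setminus G'_W$ are independent. Each has law (2.1) with its residual degree vector.

*Step 2: averaging over the remainder.* For $x\in\{-1,1\}^{H_W}$, define

$$
G(x)=(G\cap G')_W\cup\{e\in H_W:x_e=1\},\qquad\mathbf r(x)=\mathbf d-\deg G(x).
$$

Thus $G(\sigma)=G_W$ and $G(-\sigma)=G'_W$. For every $x$, the vector $\mathbf r(x)+\mathbf r(-x)$ is the degree vector of $U-W$, with zeros on $W$.

Call $x$ *regular* if $\mathbf r(x)$ and $\mathbf r(-x)$ are both feasible and each has at least $M/4$ edges. For regular $x$, let $F_x$ have law (2.1) with degrees $\mathbf r(x)$. Averaging over $F_x$ only, put

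$$
g(x)=E\,f(G(x)\cup F_x)-f(G(x)).
$$

Then $|g(x)|\le M$. In particular, $g=0$ if $M=0$.

If $M>0$, then $1\le\varepsilon\sqrt M\le\varepsilon_0\sqrt{M/4}$ by (S1.10), so Lemma S3 applies to the residual vectors of regular points. Suppose that regular $x$ and $x'$ differ in $k$ coordinates. Then $|G(x)\triangle G(x')|=k$ and $\|\mathbf r(x)-\mathbf r(x')\|_1\le2k$. Hence

$$
|g(x)-g(x')|\le(2+2J)k.
$$

Extend $g$ to the whole cube with this Lipschitz constant, and truncate it to $[-M,M]$. If there is no regular point, take $g=0$. Define

$$
\varphi(x)=f(G(x))+g(x)-f(G(-x))-g(-x).
$$

This function is $(3+2J)$-odd. As functions on the cube, $g$ and $\varphi$ are determined by $U$, and also by $\mathcal F$.

*Step 3: the error term.* Write $Z=\varphi(\sigma)+Y$, where

$$
Y=\{f(G)-f(G_W)-g(\sigma)\}-\{f(G')-f(G'_W)-g(-\sigma)\}.
$$

Let $I$ be the indicator that $\sigma$ is regular. It is determined by $\mathcal F$.

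If $I=1$, the two bracketed terms are independent and centered given $\mathcal F$. By (S1.10), Lemma S4 applies to each. Since $M\le2m$,

$$
Ee^{3\lambda IY}\le\exp\{36(J_1+\delta\kappa)\lambda^2m\}. \tag{S1.11}
$$

If $I=0$, the two residual networks have $M$ edges in total, and one of them has fewer than $M/4$. The difference of their sizes is, up to sign,

$$
\ell(\sigma)=\sum_{e\in H_W}\sigma_e,
$$

so $|\ell(\sigma)|>M/2$. We always have $|Y|\le3M$. Therefore

$$
(1-I)|Y|\le6|\ell(\sigma)|. \tag{S1.12}
$$

*Step 4: bounding $\kappa$.* By convexity and (S1.12),

$$
e^{\lambda Z}\le\tfrac13\big\{e^{3\lambda\varphi(\sigma)}+e^{3\lambda IY}+e^{18\lambda\ell(\sigma)}+e^{-18\lambda\ell(\sigma)}\big\}.
$$

Given $U$, the set $W$ and the function $\varphi$ are fixed, and $\sigma$ is uniform on $\mathrm{Bal}(H)$ by (S1.1). The function $\ell$ is 1-odd, and $|H_W|\le2m$. By Lemma S2 and (S1.10), the first, third and fourth terms each have expectation at most

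$$
\exp\{J_2(\lambda^2m+|\lambda|\sqrt m)\}\le\exp(1+J_3\lambda^2m),
$$

where $J_2$ and $J_3$ depend only on $R$. Together with (S1.11), this gives

$$
Ee^{\lambda Z}\le\tfrac43\exp(1+B\lambda^2m),\qquad B=J_3+36J_1+36\delta\kappa. \tag{S1.13}
$$

Let $\lambda_0=(Bm)^{-1/2}$. For $|\lambda|\ge\lambda_0$, the right side of (S1.13) is at most $e^{3B\lambda^2m}$. For $|\lambda|\le\lambda_0$, the symmetry of $Z$ and the power series of $\cosh$ give

$$
Ee^{\lambda Z}=E\cosh(\lambda Z)\le1+(\lambda/\lambda_0)^2\{E\cosh(\lambda_0Z)-1\}\le1+9B\lambda^2m,
$$

because $\frac43e^2<10$. By Jensen's inequality, for all $\lambda$,

$$
Ee^{\lambda(f-Ef)}\le Ee^{\lambda Z}\le e^{9B\lambda^2m}.
$$

This holds for all feasible $\mathbf d$ and all 1-Lipschitz $f$. By the minimality of $\kappa$,

$$
\kappa\le9B=9(J_3+36J_1)+\kappa/2.
$$

Since $\kappa$ is finite, $\kappa\le C_R:=18(J_3+36J_1)$. This proves the theorem for one block.

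For several blocks, reveal them one at a time. By independence and (2.2), the conditional mean of $f$ after block $b$ is revealed is a $c_b$-Lipschitz function of $G_b$. The one-block bounds therefore multiply. The tail bound follows from Markov's inequality. ∎

## S2. Proof of Theorem 2

The statistic $f$ is a 1-Lipschitz function of $G_W$. Extend it to all sets of pairs that meet $W$, and take $G,G',H,\sigma$ as in (S1.1). Given $G\cap G'$ and $H$, the quantity $\lambda\{f(G)-f(G')\}$ is a $|\lambda|$-odd function of the signs on $H_W$. Also $|H_W|\le2\sum_{v\in W}d_v$. By Jensen's inequality and Lemma S2,

$$
Ee^{\lambda(f-Ef)}\le Ee^{\lambda\{f(G)-f(G')\}}\le\exp\Big\{1100\Big(2\lambda^2\sum_{v\in W}d_v+|\lambda||W|\Big)\Big\}.\qquad∎
$$

## S3. Proofs of the Corollaries

On $\Sigma_{\mathcal D}$ the numbers $P_{uv}$ and $m_b$ are fixed. Hence each $Q(\mathcal B,\cdot)$ satisfies (2.2) with $c_b=\omega_b/(L^2m_b)$, and so does any maximum of these functions. Since $\sum_bc_b^2m_b=s^2$, Theorem 1 gives the first bound of Corollary 1.

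For the second bound, put $T(\mathcal B)=Q(\mathcal B,\mathcal G)-EQ(\mathcal B,\mathcal G)$. Merge the communities of $\mathcal B$ into two groups by independent fair coins, and call the result $\mathcal B'$. Two nodes from different communities then share a group with probability $1/2$. In each block $\sum_{uv}(A_{uv}-EA_{uv})=0$, so the average of $T(\mathcal B')$ over the coins equals $T(\mathcal B)/2$.

Thus $\max_{\mathcal B}|T(\mathcal B)|$ is at most twice the maximum of the at most $2^{n+1}$ variables $\pm T(\mathcal B')$, where $\mathcal B'$ ranges over assignments with at most two groups. For $\lambda>0$, Theorem 1 bounds the mean of the latter maximum by $(n+1)/\lambda+C_R\lambda s^2$. Optimizing over $\lambda$ completes the proof of Corollary 1.

For Corollary 2, let $S=Q^*(\mathcal G)-Q^*(\mathcal G^\circ)$. By independence and Theorem 1,

$$
Ee^{\lambda(S-ES)}\le e^{2C_R\lambda^2s^2}.
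$$

Each one-sided tail of $S-ES$ at distance $t$ is therefore at most $e^{-t^2/(8C_Rs^2)}$. Under the null model $R=1$ and $ES=0$, and $t=t_\alpha$ gives the level. Under the alternative $ES=h$, and $t=h-t_\alpha$ gives the power. ∎
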